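# An exact stationary solution of the Gaussian Minority Game with real histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Minority Game with real histories, the frequencies of the histories and the behaviour of the agents determine each other. The stationary equations have so far been closed only by approximation. We close them exactly, with a nonlinear recursive equation for the law of the frequencies. For every $\alpha>\alpha_c$ we prove that the game has stationary states described by this solution in the thermodynamic limit. The description applies to all stationary states that are connected to the random-history state when memory is switched on continuously. We use the mean-field stationarity condition of slow learning and two Gaussian strategies per agent, and the history is redrawn at an arbitrarily small polynomial rate. In these states real memory strictly lowers volatility and predictability, and freezes more agents. The law of the frequencies is never a Gamma law, but it tends to one of shape 2 as $\alpha\to\infty$.

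## I. Introduction

In the Minority Game (MG) [1], $N$ agents repeatedly try to be on the minority side. They base their choice on the last $M$ outcomes, so there are $P=2^M$ possible histories, and the control parameter is $\alpha=P/N$. Cavagna [2] proposed that the history could be replaced by a random word. That simpler game was solved by the replica method [3], and it has a phase transition at $\alpha_c=0.3374\ldots$

Challet and Marsili [4] found that the replacement changes the results for $\alpha>\alpha_c$. They expressed the observables through the law of the history frequencies. Lacking a derivation of that law, they fitted a Gamma law and used a single average bias for all histories. Coolen [5] derived generating functional equations for real histories, and computed the first terms of an expansion of the frequency law under a short correlation time approximation (see also [6]). To our knowledge, the law has not been determined and no stationary solution has been proved.

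Here we show that the frequency $x$ of a history, suitably rescaled, satisfies

$$
x\overset{d}{=}x_1\,\Phi\!\Big(\frac{cz_1}{1+x_1}\Big)+x_2\,\Phi\!\Big(\frac{cz_2}{1+x_2}\Big). \tag{1}
$$

The variables $x_1,x_2$ are copies of $x$, the variables $z_1,z_2$ are standard Gaussians, and all four are independent. $\Phi$ is the normal distribution function. The denominators express a feedback: the more often a history occurs, the more of its bias the agents remove. Two scalar equations relate $c$ and the mean of $x$ to $\alpha$.

Our theorem covers the whole asymmetric phase. It concerns exact solutions, at finite $N$, of the stationarity condition used in [4]. The strategies are Gaussian, as in [5], and the history is redrawn with probability $P^{-\ell}$ for an arbitrary fixed $\ell\ge1$. We describe all the states obtained by continuation from random histories, and such states always exist. We do not prove that learning converges to them, that there are no other states, or that the scalar equations have only one solution. The consequences that we draw hold for every solution.

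With real histories, stationarity is no longer a minimization problem with a fixed cost, so a different method is needed. We first study diffusion with feedback, on a tree and then on the De Bruijn graph. We next bound the Kac–Rice density of stationary states by a Gaussian density in the cavity fields, up to a controlled error. This bound keeps a branch of stationary states close to the set of typical Gaussian fields while memory is switched on.

Cavity fields and the associated stability condition come from spin glass theory [7]. The linear analogue of (1) describes stationary measures on sparse random digraphs [8]. Kac–Rice counting for non-gradient systems was developed in [9].

## II. De Bruijn graphs

A history is a word $\mu\in\{-1,1\}^M$, and $e_\mu$ denotes its last letter. There is an edge $\nu\to\mu$ if $\mu$ arises from $\nu$ by deleting the first letter and appending $e_\mu$. Every vertex has two parents and two children. We need three facts.

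**(a)** A path of length $j\le M$ is determined by its endpoints. Any two vertices are joined by a path of length $M$. If the endpoints are independent and uniform, each edge of this path is uniform.

**(b)** At most $2^{j+1}$ vertices lie on cycles of length at most $j$, since such words are periodic.

**(c)** Call $\mu$ *$j$-regular* if its ancestors over $j$ generations form a tree. Suppose that paths of lengths $i<i'$ lead from one vertex to $\mu$. Then $\mu$ is determined by its first $i'-i$ and last $i$ letters. Hence all but $j2^{j+1}$ vertices are $j$-regular.

Throughout, $\varphi=\Phi'$, and $C$ denotes constants independent of $M$. Products of vectors are entrywise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ norm, and $\|\cdot\|$ for the Hilbert–Schmidt norm of a matrix. Asymptotic statements refer to $M\to\infty$ with $P/N\to\alpha$.

## III. Diffusion with feedback on the tree

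For $x\ge0$ and $c\ge0$ put

$$
w=\frac{x}{1+x},\qquad u=\frac{cz}{1+x},\qquad g(x,z)=x\,\Phi(u).
$$

Then $g(x,z)+g(x,-z)=x$, and

$$
g_x=\Phi(u)-wu\varphi(u),\qquad g_z=cw\varphi(u),\qquad |g-x/2|\le c|z|/\sqrt{2\pi}. \tag{2}
$$

The function $\Phi(u)-u\varphi(u)$ is increasing. Therefore the *slope* $g_x$ lies between $1/2$ and $\Phi(cz)$. Put

$$
\theta(c)=2E\,\Phi(cz)^2=1-\frac1\pi\arccos\frac{c^2}{1+c^2}<1 .
$$

**Lemma 1.** *For $c\ge0$ and $\chi>0$, Eq. (1) has a unique nonnegative solution with mean $\chi$ and finite variance. The variable $x/\chi$ can be realized as an $L^2$-continuous function of $(c,\chi)\in[0,\infty)^2$. With $z$ independent of $x$,*

$$
\operatorname{Var}x=E\big[x^2(2\Phi(u)-1)^2\big]\le \frac{2c^2}{\pi},\qquad Ee^{\lambda(x-\chi)}\le e^{c^2\lambda^2/\pi}. \tag{3}
$$

*Proof.* Put independent Gaussians on the infinite tree in which every vertex has two parents. Iterate (1), starting from $x_{(0)}=\chi$.

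The difference $x_{(k+1)}-x_{(k)}$ is a sum of two independent centred terms. Each is the previous difference at a parent, multiplied by an averaged slope $s$. Changing the sign of $z$ turns $s$ into $1-s$. So the second moment contracts by $\theta(c)$, and

$$
E(x_{(k+1)}-x_{(k)})^2\le\theta(c)^k\chi^2. \tag{4}
$$

This gives convergence and continuity, and the same contraction gives uniqueness. The variance identity follows by squaring (1).

Finally, $g-x/2$ is odd in $z$. By (2), $E_ze^{\lambda(g-x/2)}\le e^{c^2\lambda^2/4\pi}$, and the exponential bound follows by induction on $k$. ∎

The limit assigns a pair $(x,z)$ to each vertex of the tree. We call this the *tree process*. The squared response of $x$ to the fields of $k$ generations is defined by $V_0=0$ and

$$
V_{k+1}=\sum_{\text{parents}}\big(g_x^2V_k+g_z^2\big).
$$

The relevant stability condition is that $E[(1-w)^4V_k]$ stay below $E[w(1-w)]$, uniformly in $k$. Appendix A proves the following bound.

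**Lemma 2.** *If $c^2\le8$, then for every $k$,*

$$
E[(1-w)^4V_k]\le\tfrac{c^2}{3}E[w(1-w)^3]+0.22\,E[w(1-w)].
$$

## IV. Diffusion with feedback on the graph

For $z\in\mathbb R^P$ define

$$
(\mathcal W_zx)^\mu=\sum_{\nu\to\mu}g(x^\nu,e_\mu z^\nu).
$$

This map preserves order and total mass, so it is nonexpansive in $\ell^1$ [10]. Fix $\ell\ge1$ and put $\delta=P^{-\ell}$. The equation

$$
x=\delta\chi+(1-\delta)\mathcal W_zx \tag{5}
$$

then has a unique solution $x(z)$. It is smooth in $z$ and has total mass $\chi P$.

In the game, $z$ will depend on the agents. We therefore need statements that hold for *all* $z$ near a typical Gaussian vector. Fix an integer $\Lambda\ge2$. For $\gamma>0$ write $d=P^{1/2-\gamma}$.

**Proposition 3.** *There are sets $\mathcal G\subset\mathbb R^P\times\mathbb R^N$, of standard Gaussian measure at least $1/2$ for large $M$, with the following properties. They hold for each fixed $\gamma>0$, uniformly over $c\in[0,3]$, $\chi\in[1/\Lambda,\Lambda]$ and $(z,h)$ within distance $4d$ of $\mathcal G$.*

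1. *The empirical laws of $z$ and $h$ tend to the standard Gaussian law in Wasserstein-2 distance.*
2. *For each $k$, consider the marks $(x(z)^\nu,z^\nu)$ on a uniform vertex and its ancestors over $k$ generations, with the signs $e_\mu$ absorbed in the fields. Their law approaches that of the tree process in Wasserstein-1 distance.*

Let $K$ be the Jacobian matrix of the map $z\mapsto wz$, where $w=x(z)/(1+x(z))$. Set

$$
\Delta=\max_U\Big|\det\Big(I+\big((U-1)\otimes I\big)\operatorname{diag}(K^T,K,K^T,K)\Big)\Big|. \tag{6}
$$

Here $U$ ranges over the $4\times4$ matrices within distance $P^{-2}$ of the unitary group.

**Proposition 4.** *There is $\gamma\in(0,1/4)$, depending only on $\ell$, with the following property. Assume the hypotheses of Proposition 3, and also*

$$
c^2\le8,\qquad \tfrac{c^2}{3}E[w(1-w)^3]\le0.76\,E[w(1-w)], \tag{7}
$$

*where the expectations refer to (1). Then $\Delta\le e^{d^2/10}$ for large $M$, uniformly.*

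The proofs are in Appendices B and C. From now on $\gamma$ has this value.

## V. Application to the Minority Game

### The game

Agent $i$ has two strategies $a^\mu_{i,\pm}$, with independent standard Gaussian entries. Put

$$
G_{\mu i}=\frac{a^\mu_{i,+}-a^\mu_{i,-}}{\sqrt{2N}},\qquad \Omega^\mu=\sum_i\frac{a^\mu_{i,+}+a^\mu_{i,-}}{\sqrt{2N}} .
$$

These are independent Gaussians, with variances $1/N$ and $1$.

In the slow learning description [3,11], agent $i$ plays strategy $\pm$ with probability $(1\pm m_i)/2$. Let

$$
A=\Omega+Gm,\qquad Q_m=|m|^2/N .
$$

As in [4], the total bid at history $\mu$, divided by $\sqrt{N/2}$, is treated as Gaussian with mean $A^\mu$ and variance $1-Q_m$. Its sign is appended to the history.

To interpolate between random and real histories, take $t\in[0,1]$ and append the letter $e$ with probability

$$
\Phi(etA^\mu/s_m),\qquad s_m^2=\max(1-Q_m,1/10).
$$

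The cutoff $1/10$ is inactive in the states that we describe. With probability $\delta=P^{-\ell}$, the history is instead redrawn uniformly. Let $\rho$ be the stationary law of this chain, and put $\tau=P\rho$.

The score differences of the agents drift proportionally to $Y=-G^TF$, where $F=\tau A$. The pair $(t,m)$, with $m\in[-1,1]^N$, is *stationary* if

$$
Y_i=0\ \text{ when }|m_i|<1,\qquad m_iY_i\ge0\ \text{ when }|m_i|=1. \tag{8}
$$

Equivalently, $m$ minimizes $\sum_\mu\rho^\mu(A^\mu)^2$ with $\rho$ held fixed at the frequencies that $m$ generates. At $t=0$ we have $\tau\equiv1$, which is the game with random histories.

A stationary pair $(1,m)$ is a *principal state* if its connected component in the set of stationary pairs meets $t=0$. The observables are the fraction $\phi$ of frozen agents ($|m_i|=1$), and the predictability and volatility per agent,

$$
H=\tfrac12\sum_\mu\rho^\mu(A^\mu)^2,\qquad \sigma^2=H+\tfrac12(1-Q_m).
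$$

### The solution

Let $h$ be a standard Gaussian, and let $\operatorname{clip}$ be the projection onto $[-1,1]$. For $\zeta>0$ define

$$
p(\zeta)=\Pr(|h|<\zeta),\qquad Q(\zeta)=E\operatorname{clip}(h/\zeta)^2,
$$

$$
\alpha_0(\zeta)=\zeta^2(1+Q),\qquad \kappa(\zeta)=\frac{p}{\alpha_0},\qquad c(\zeta)^2=\frac{1+Q}{1-Q}.
$$

The equation $\kappa=1$ has a unique root $\zeta_c=0.4363\ldots$, and $\alpha_c=\alpha_0(\zeta_c)=p(\zeta_c)$. Also $Q(\zeta_c)=0.772\ldots$

The self-consistent equations for $(\chi,\zeta)\in(0,\infty)^2$ are

$$
\alpha\,Ew=p(\zeta),\qquad Ew^2=\kappa(\zeta)\,Ew, \tag{9}
$$

where $x$ solves (1) with $c=c(\zeta)$ and $Ex=\chi$. For a prescribed law of $x/\chi$, Eqs. (9) are the replica equations of [4]. Equation (1) closes them.

**Theorem.** *Let $\alpha>\alpha_c$ and $\ell\ge1$. Then (9) has a solution, and principal states exist for every realization of the strategies. For every $\varepsilon>0$, with probability tending to one, every principal state is described by some solution $(\chi,\zeta)$ of (9), in the following sense.*

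1. *The empirical law of $(\tau^\mu,A^\mu)$ is within Wasserstein-1 distance $\varepsilon$ of the law of*
$$
\Big(\frac{x}{\chi},\ \frac{\sqrt{1+Q(\zeta)}\;z}{1+x}\Big),
$$
*where $z$ is a standard Gaussian independent of $x$.*
2. *The empirical law of $m_i$ is within the same distance of the law of $\operatorname{clip}(h/\zeta)$.*
3. *The observables are within $\varepsilon$ of*
$$
H=\frac{1+Q}{2\chi}E[w(1-w)],\qquad \sigma^2=H+\frac{1-Q}{2},\qquad \phi=1-p(\zeta). \tag{10}
$$

Setting $c=0$ in (1) gives the random-history solution of [3], in which $\alpha=\alpha_0(\zeta)$ and $w=\kappa(\zeta)$. Denote its observables by $H_0,\sigma_0^2,\phi_0$.

**Corollary.** *The following hold for every solution of (9), with $\tau=x/\chi$.*

1. *For every $\alpha>\alpha_c$ we have $H<H_0$, $\sigma^2<\sigma_0^2$ and $\phi>\phi_0$.*
2. *The law of $\tau$ is nondegenerate and sub-Gaussian, so it is not a Gamma law.*
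3. *As $\alpha\to\infty$, the law of $\tau$ tends to the Gamma law with density $4\tau e^{-2\tau}$. Moreover $1-\sigma^2\sim3/(2\alpha)$, whereas $1-\sigma_0^2\sim1/\alpha$.*
4. *As $\alpha\downarrow\alpha_c$,*
$$
\operatorname{Var}\tau\sim\frac{c(\zeta_c)^2}{2\pi}\Big(\frac{\alpha}{\alpha_c}-1\Big)^2 .
$$

Let $\Sigma$ be the set of $(t,\chi,\zeta)$, with $t\in[0,1]$, that solve (9) when $c=t\,c(\zeta)$. The next lemma gives stability along the whole interpolation. It is proved in Appendix D, together with the corollary.

**Lemma 5.** *For $\alpha>\alpha_c$, the set $\Sigma$ is compact in $[0,1]\times(0,\infty)^2$. On $\Sigma$ we have $c^2<8$ and*
$$
\tfrac{c^2}{3}E[w(1-w)^3]\le\tfrac34E[w(1-w)].
$$

### Cavity fields

A *configuration* is a tuple $(t,A,m,Y)$ with $A\ne0$ that satisfies (8). It determines $\tau$ and $F=\tau A$ without reference to the strategies. It is stationary when $A=\Omega+Gm$ and $Y=-G^TF$. Put

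$$
q=1+Q_m,\qquad a=\frac{A\cdot F}{N},\qquad v=\frac{|F|^2}{N},\qquad \tilde n=1+\sum_i\min\{1,P^{10}(1-|m_i|)\}.
$$

The number $\tilde n$ is a continuous substitute for the number of unfrozen agents. Define $\chi,r>0$ by

$$
a+\chi v=rq,\qquad Nr\chi=\tilde n. \tag{11}
$$

Then set

$$
z=\frac{A+\chi F}{\sqrt q},\qquad h=\frac{Y+rm}{\sqrt v},\qquad \zeta=\frac r{\sqrt v},\qquad c=\frac{t\sqrt q}{s_m}.
$$

The vector $x=\chi\tau$ solves (5). Direct substitution gives

$$
A=\frac{\sqrt q\,z}{1+x},\quad m=\operatorname{clip}(h/\zeta),\quad \sum_\mu w^\mu(z^\mu)^2=\tilde n,\quad \sum_\mu(w^\mu z^\mu)^2=\frac{\tilde n^2}{N\zeta^2q}. \tag{12}
$$

Let $\mathcal D=\operatorname{dist}((z,h),\mathcal G)/d$ and $v_-=(\sqrt\alpha-\sqrt{\alpha_c})^2/2$. We use three sets of configurations:

$$
\mathcal R=\{\chi,\zeta\in[1/\Lambda,\Lambda],\ \mathcal D\le3\},\qquad \mathcal E=\mathcal R\cap\{\mathcal D\ge1\},
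$$

$$
\mathcal E_0=\{t=0,\ v_-\le v\le2\alpha,\ |Y|\le P,\ \mathcal D\ge1\}.
$$

Take $\Lambda$ so large that $\chi,\zeta\in[2/\Lambda,\Lambda/2]$ on $\Sigma$.

**Lemma 6.** *Uniformly on $\mathcal R$, the distance from $(t,\chi,\zeta)$ to $\Sigma$ tends to zero. Conclusions 1–3 of the theorem hold there with $c=tc(\zeta)$ and error $o(1)$. For large $M$, condition (7) holds and $Q_m<7/9$.*

*Proof.* Proposition 3(1) gives $Q_m=Q(\zeta)+o(1)$ and $\tilde n/N=p(\zeta)+o(1)$. Since $w\le1$, the identities (12) imply $\kappa(\zeta)\le1+o(1)$. Hence $\zeta\ge\zeta_c-o(1)$. It follows that $Q_m<7/9$, $c^2<8$ and $c=tc(\zeta)+o(1)$.

Proposition 3(2) now applies. It turns (12) into (9), up to $o(1)$, and gives the stated laws and observables. The rest follows from continuity and Lemma 5. ∎

**Proposition 7.** *For large $M$, the expected length of the set of stationary configurations in $\mathcal E$ is at most $e^{-d^2/50}$. The expected number of stationary configurations in $\mathcal E_0$ obeys the same bound.*

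Length means one-dimensional Hausdorff measure. The proof is in Appendix E.

### Proof of the theorem

Browder's theorem [12] states that, for a continuous map $[0,1]\times[-1,1]^N\to[-1,1]^N$, the set of fixed points has a connected component projecting onto $[0,1]$. Applied to $(t,m)\mapsto\operatorname{clip}(m-G^TF)$, it gives a principal state.

We next bound $|A|$ from below. Let $B$ be a standard Gaussian matrix with $P$ rows, and let $\mathcal S$ be a closed set of unit vectors. Gordon's inequality [13] states that

$$
E\min_{u\in\mathcal S}|Bu|\ge\sqrt{P-1}-E\max_{u\in\mathcal S}\xi\cdot u,
$$

where $\xi$ is a standard Gaussian vector. Take $B=(\sqrt NG,\Omega)$ and $u=(m/\sqrt N,1)/\sqrt q$, with $m$ ranging over the cube. For the first $N$ coordinates of $\xi$,

$$
\sum_i\xi_im_i\le|m|\Big(\sum_i\min(\xi_i^2,\zeta_c^2)\Big)^{1/2}+\sum_i(|\xi_i|-\zeta_c)_+ .
$$

By (16) below, $E(|h|-\zeta_c)_+=\zeta_c$. Cauchy–Schwarz therefore bounds the expected maximum by $\sqrt{\alpha_cN}+o(\sqrt N)$. By Gaussian concentration, with probability tending to one, $|A|^2\ge v_-N$ for all $m$.

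At $t=0$, a stationary $m$ minimizes $|A|$, so $|A|\le|\Omega|$. Hence, with probability tending to one, $a=v\in[v_-,2\alpha]$ and $|Y|\le P$. Proposition 7 then gives $\mathcal D<1$.

For these states, (11) bounds $\chi$ from above, and $\zeta$ from above and below. Since $\tilde n/N=p(\zeta)+o(1)$, it also bounds $\chi$ from below. These bounds depend only on $\alpha$. So, for $\Lambda$ large enough, all stationary configurations at $t=0$ lie in $\mathcal R\cap\{\mathcal D<1\}$.

Let $\mathcal C$ be a connected set of stationary configurations meeting $t=0$. Its subset $\mathcal C\cap\mathcal R\cap\{\mathcal D\le2\}$ is relatively closed and nonempty. If this subset is not all of $\mathcal C$, it has a relative boundary point. By Lemma 6, that point has $\mathcal D=2$, and its $\chi,\zeta$ are bounded away from $1/\Lambda$ and $\Lambda$.

Near this point the functions $\chi,\zeta,\mathcal D$ are $P^C$-Lipschitz, because $\delta=P^{-\ell}$. So all configurations within distance $P^{-C-1}$ of it belong to $\mathcal E$. The connected set $\mathcal C$ leaves this ball, and therefore has length at least $P^{-C-1}$ in $\mathcal E$. By Proposition 7 and Markov's inequality, this has vanishing probability.

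Thus, with probability tending to one, every principal state lies in $\mathcal R$. Lemma 6 and the compactness of $\Sigma$ complete the proof. In particular, $\Sigma$ contains a point with $t=1$. ∎

## VI. Conclusion

Equations (1) and (9) describe the principal states exactly for all $\alpha>\alpha_c$. For these states they prove the three inequalities observed numerically in [4]. They also explain why a Gamma law fitted the data so well. At large $\alpha$ the transition probabilities become uniform on $[0,1]$, and the Gamma law of shape 2 is then exact. In that limit, real memory increases the agents' gain over coin tossing by one half.

It remains open whether every stationary state is principal, and whether the learning dynamics converges.

## Appendix A: Proof of Lemma 2

Write $y=1-w$, and put

$$
f=g_x^2-\Phi(u)+3wy\varphi(u)^2,\qquad R_k=(V_k-c^2x/3)_+ .
$$

Since $g_z^2=c^2xwy\varphi(u)^2$, the recursions for $x$ and $V_k$ give

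$$
ER_{k+1}\le\theta(c)\,ER_k+\tfrac23c^2E[xf_+].
$$

We shall show that $E_zf_+\le0.006\,y^2$. As $xy^2=wy$ and $\theta(c)\le0.85$, this yields $ER_k\le0.22\,E[wy]$. The lemma then follows from $y^4V_k\le c^2wy^3/3+R_k$.

We use the inequalities of Pólya and Sampford [14,15], valid for $b\ge0$:

$$
4\Phi(b)\Phi(-b)\ge e^{-2b^2/\pi},\qquad \frac{\Phi(-b)}{\varphi(b)}\le\frac4{3b+\sqrt{b^2+8}} .
$$

Put $s=b^2$. The first inequality gives

$$
\Phi(b)\Phi(-b)/\varphi(b)^2\ge1.57+0.57s+0.1s^2.
$$

In the second, use $\sqrt{b^2+8}\ge(b+8)/3$, then the tangent at $b=1$, and then $2b\le1+s$. This gives

$$
2b\,\Phi(-b)/\varphi(b)\le\frac{12b}{5b+4}\le1.04+0.3s .
$$

For $u\ge0$ we have $g_x\le\Phi(u)$, so $f/\varphi^2\le0.75-1.57<0$. For $u=-b$, expanding $g_x^2$ gives

$$
f/\varphi^2\le\Pi:=\Pi_0+\Pi_1s-0.1s^2,
$$

$$
\Pi_0=-0.53+1.96y-3y^2,\qquad \Pi_1=0.73-2.3y+y^2 .
$$

The maximum of $\Pi$ over $s\ge0$ is $\Pi_0+2.5(\Pi_1)_+^2$. There are three ranges of $y$.

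- If $0.22\le y\le1$, then $\Pi_0\le-0.2$ and $\Pi_1\le0.273$, so $\Pi<0$.
- If $0.2\le y\le0.22$, then $\Pi_0\le-0.244$ and $\Pi_1\le0.31$, so $\Pi<0$.
- If $y\le0.2$, the value at $s=0.8$ is $-0.01+0.12y-2.2y^2<0$. Concavity in $s$ gives $\Pi\le(0.57-2.1y)(s-0.8)_+$.

Only the last range contributes. The variable $u$ is Gaussian with standard deviation $a=cy$, and we may assume $c>0$. With $\lambda=1+1/(2a^2)$,

$$
E_zf_+\le\frac{0.57-2.1y}{2\pi}\int_{0.8}^\infty\frac{(s-0.8)e^{-\lambda s}}{2a\sqrt{2\pi s}}\,ds
\le\frac{(0.57-2.1y)\,e^{-0.8\lambda}}{4\pi\sqrt{1.6\pi}\;a\lambda^2}.
$$

Since $a/(1+2a^2)^2\le0.23$ and $a^2\le8y^2$, this is at most

$$
0.118\,y^2\,(0.57-2.1y)\,e^{-0.05/y^2}.
$$

Finally, $0.57-2.1y\le0.168\,e^{12.5(0.2-y)}$ and $0.05/y^2\ge1.25+12.5(0.2-y)$. Hence $(0.57-2.1y)e^{-0.05/y^2}<0.05$, as required. ∎

## Appendix B: Proof of Proposition 3

**The typical set.** Put

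$$
\bar k=\lfloor\sqrt M\rfloor,\qquad \eta=e^{-M^{1/3}},\qquad \epsilon=M^{-2},\qquad L=\lfloor M/2\rfloor .
$$

A *level* is a number $\lambda\in\epsilon\mathbb Z\cap[0,2\Lambda]$. Let $x_{k,\lambda}=\mathcal W_z^k(\lambda\mathbf 1)$ and $\tilde x_\lambda=x_{\bar k,\lambda}$.

The *energy* of a self-avoiding path with $j$ vertices is the sum of $(z^\mu)^2$ over them. The path is *heavy* if its energy exceeds $Z_0^2j$, where $Z_0$ is a large absolute constant. We define $\mathcal G$ by four requirements.

- **(G1)** The empirical law of $h$ tends to the Gaussian law in Wasserstein-2 distance, uniformly on $\mathcal G$. So does the empirical law of the fields on ancestor trees of each fixed depth.
- **(G2)** For $c\in\eta\mathbb Z\cap[0,3]$, every level $\lambda$ and $k\le\bar k$, we have $\|x_{k+1,\lambda}-x_{k,\lambda}\|_1\le3\Lambda\,\theta(3)^{k/2}P$.
- **(G3)** For the same $c$ and $\lambda$, all but $P/M^{10}$ vertices satisfy $|z^\mu|\le\log M$ and $\tilde x^\mu_{\lambda+\epsilon}-\tilde x^\mu_\lambda\ge e^{-\log^4M}$.
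- **(G4)** We have $\max_\mu(z^\mu)^2\le2M$. For $1\le j\le L$, the total energy of the heavy paths with $j$ vertices is at most $P8^{-j}$. In particular, no path with $L$ vertices is heavy.

Fact (c), the law of large numbers and a diagonal argument give (G1) with probability $1-o(1)$. In (G4), the expected total energy is at most $P100^{-j}$ when $Z_0$ is large. So (G4) has probability at least $0.9$ for large $M$.

For (G3), consider on the tree the difference between the $k$th iterates started at $\lambda+\epsilon$ and at $\lambda$. It is nonnegative and has mean $\epsilon$. Its second moments $b_k$ satisfy $b_{k+1}\le\theta(3)b_k+\epsilon^2/2$. By the Paley–Zygmund inequality, it exceeds $\epsilon/2$ with probability bounded below.

There are at least $M$ independent ancestors at depth $\lceil\log_2M\rceil$. Except with probability smaller than any power of $1/M$, one of them has such a difference and all fields up to that depth are at most $\log M$ in modulus. The slopes are then at least $e^{-5\log^2M}$, which gives the required gap at the root.

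Together with (4) and fact (c), this bounds the means of the sums in (G2) and of the counts in (G3). Each has $P$ terms of size $P^{o(1)}$, and each term is independent of all but $P^{o(1)}$ others. Chebyshev's inequality and a union bound over the $P^{o(1)}$ parameter values give (G2) and (G3) with probability $1-o(1)$.

**Comparison with the levels.** Let $(z^0,h^0)\in\mathcal G$ be within $4d$ of $(z,h)$. Assertion 1 follows from (G1).

Round $c$ to a grid point $c^0$, and define $\mathcal W$ and $\tilde x_\lambda$ using $c^0$ and $z^0$. By (2) and (5), the vector $x=x(z)$ satisfies

$$
\|x-\mathcal Wx\|_1\le2\delta\chi P+\|cz-c^0z^0\|_1\le C\eta P.
$$

By (G2), the same bound holds for $\tilde x_\lambda$. We can therefore write

$$
x^\mu-\tilde x^\mu_\lambda=a_1^\mu+a_2^\mu+r^\mu,\qquad \|r\|_1\le C\eta P,
$$

where $a_1^\mu,a_2^\mu$ are the differences of the flows from the two parents. Monotonicity and conservation of mass give $\sum_\mu(|a_1^\mu|+|a_2^\mu|)=\|x-\tilde x_\lambda\|_1$. Hence

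$$
\sum_\mu\big(|a_1^\mu|+|a_2^\mu|-|a_1^\mu+a_2^\mu|\big)\le C\eta P. \tag{13}
$$

After discarding $O(P/M^8)$ vertices, the following holds at every remaining $\mu$ and for every level. Both parents satisfy (G3), and both $|r^\mu|$ and the summand in (13) are at most $\sqrt\eta$.

Let $\lambda(\nu)$ be the largest level with $\tilde x^\nu_\lambda\le x^\nu$. A parent with $\lambda(\nu)\ge\lambda+\epsilon$ contributes at least $e^{-2\log^4M}$, which is much larger than $\sqrt\eta$. A parent with $\lambda(\nu)\le\lambda-2\epsilon$ contributes at most $-e^{-2\log^4M}$.

The bound on the summand in (13) forbids one parent of each kind. So the levels of the two parents differ by at most $2\epsilon$. The bound on $r^\mu$ puts $\lambda(\mu)$ within $\epsilon$ of the interval between them. Thus the level changes by at most $3\epsilon$ along all but $O(P/M^8)$ edges. By fact (a), there is a level $\lambda_0$ such that

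$$
|\lambda(\mu)-\lambda_0|\le3/M
$$

outside a set of $O(P/M^7)$ vertices.

This exceptional set carries little mass. The unbiased operator $\mathcal W_0$ is a contraction in $\ell^2$, and $\mathcal W_0^M$ is the averaging operator. By (2), $|\mathcal W_zx-\mathcal W_0x|\le C|z|$ for every $x\ge0$. Iterating gives $|x|,|\tilde x_\lambda|\le CM\sqrt P$. By Cauchy–Schwarz, their masses on the exceptional set are $o(P)$.

Summing the lower bounds for $x^\mu$ gives $\lambda_0\le\chi+o(1)$. In particular $\lambda_0$ is far from the top level, so the upper bounds also apply. Since $\|\tilde x_\lambda-\tilde x_{\lambda'}\|_1=|\lambda-\lambda'|P$, we obtain

$$
\lambda_0=\chi+o(1),\qquad \|x-\tilde x_{\lambda_0}\|_1=o(P).
$$

By (G2), $x$ is then within $(C\theta(3)^{k/2}+o(1))P$ of $x_{k,\lambda_0}$ in $\ell^1$, for each fixed $k$. Assertion 2 follows from (G1) and (4). ∎

## Appendix C: Proof of Proposition 4

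Let $W$ and $B$ be the derivatives of $(1-\delta)\mathcal W_zx$ with respect to $x$ and $z$. Let $D=\operatorname{diag}(z(1-w)^2)$. Then

$$
K=\operatorname{diag}(w)+D(I-W)^{-1}B .
$$

The matrix $W$ is nonnegative, with column sums $1-\delta$. Both $W$ and $B$ have bounded operator norm.

Take $z^0$ as in Appendix B, and put $Z^2=5000\ell$. Let $\mathcal B$ consist of the vertices with $|z^\mu-z^{0\mu}|>Z$ and the vertices on cycles of length at most $L$. By fact (b), $|\mathcal B|\le17d^2/Z^2$. Let $1_{\mathcal B}$ be the coordinate projection, and put $W_0=(I-1_{\mathcal B})W$.

**Decay along paths.** On a self-avoiding path that is not heavy for $z^0$, three quarters of the vertices have $|z^0|\le2Z_0$. At those outside $\mathcal B$, both slopes are at most $\beta=\Phi(3Z+6Z_0)<1$.

By fact (a), for $j\le L$ the entries in a column of $W_0^j$ are weights of single paths, and they sum to at most one. After their starting point these paths avoid $\mathcal B$, so they are self-avoiding from there on. Those that are not heavy have weight at most $\beta^{3j/4-1}$. Using (G4) for the heavy ones, we get

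$$
\|W_0^j\|^2+\|DW_0^j\|^2\le CP\beta^{j/2}\qquad(1\le j\le L). \tag{14}
$$

Choose $\epsilon_0\in(0,1)$ with $\beta^{L/2}\le CP^{-\epsilon_0}$, and set $\gamma=\epsilon_0/5$.

**Separating the long paths.** Put

$$
\Gamma=\sum_{j<L}W_0^j,\qquad T=W_0^L+1_{\mathcal B}W\Gamma .
$$

The matrix $T$ describes the walk stopped at time $L$ or on entering $\mathcal B$. It is nonnegative, its column sums are at most one, and $(I-W)\Gamma=I-T$.

We have $\|1_{\mathcal B}WW_0^j\|^2\le\min(2^{j+1}|\mathcal B|,\,CP\beta^{j/2})$. Splitting the sum over $j$ at $2^j=P^\gamma$ gives $\|1_{\mathcal B}T\|^2\le P^{1-\epsilon'}$ for some $\epsilon'>0$. The first part of (G4) gives $\|D\Gamma1_{\mathcal B}\|^2\le CM^3d^2$.

Let $\Theta$ be the diagonal matrix equal to $P^\gamma M^{-3/2}$ on $\mathcal B$ and to $1$ elsewhere. Then

$$
K=K_0+X_1(I-T')^{-1}X_2,
$$

where

$$
K_0=\operatorname{diag}(w)+D\Gamma B,\quad X_1=D\Gamma\Theta,\quad X_2=\Theta^{-1}TB,\quad T'=\Theta^{-1}T\Theta .
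$$

The preceding bounds, together with $\|1_{\mathcal B}T1_{\mathcal B}\|^2\le|\mathcal B|$, give

$$
\|X_1\|^2\le CP,\qquad \|X_2\|^2=o(d^2),\qquad \|T'\|^2\le|\mathcal B|+o(d^2). \tag{15}
$$

**The short paths are stable.** By (14), truncating $\Gamma$ to $j<k$ changes $K_0$ by at most $C\beta^{k/4}\sqrt P$ in norm.

Fix $k$, and consider a $k$-regular vertex whose ancestor tree avoids $\mathcal B$. Its row in the truncated $D\Gamma B$ has zero diagonal entry and squared norm at most $z^2(1-w)^4V_k$. The other rows contribute $o(P)$, because $z^2$ is uniformly integrable.

In the tree process, $z$ is independent of $(x,V_k)$ at the same vertex. Apply Proposition 3, Lemma 2 and (7), and then let $k\to\infty$. We obtain

$$
\operatorname{tr}K_0-\|K_0\|^2\ge\big(0.02\,E[w(1-w)]-o(1)\big)P\ge\epsilon_1P
$$

for some constant $\epsilon_1>0$.

**The determinant.** Decompose each block of $\operatorname{diag}(K^T,K,K^T,K)$ as above, transposing where needed. Write the result as $\mathcal K_0+\mathcal X_1(I-\mathcal T)^{-1}\mathcal X_2$. In each block, move a scalar between the two outer factors so that the left one has squared norm at most $\epsilon_1P$ and the right one has squared norm $o(d^2)$. This is possible by (15).

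By Schur's formula, the determinant in (6), multiplied by $\det(I-T)^4$, is the determinant of

$$
\mathcal M=\begin{pmatrix}I+(U-1)\mathcal K_0&-(U-1)\mathcal X_1\\ \mathcal X_2&I-\mathcal T\end{pmatrix}.
$$

For unitary $U$ we have $2\operatorname{Re}\operatorname{tr}(U-1)=-\|U-1\|^2$. The allowed deviation from unitarity contributes $O(1)$ below. Also $\operatorname{tr}T\ge0$. Hence

$$
\|\mathcal M\|^2-8P\le-\|U-1\|^2\big(\operatorname{tr}K_0-\|K_0\|^2-\epsilon_1P\big)+4|\mathcal B|+o(d^2).
$$

Applying $2\log s\le s^2-1$ to the singular values of $\mathcal M$ gives

$$
\log\Delta\le2|\mathcal B|+o(d^2)-4\log\det(I-T).
$$

**Counting cycles.** Let each vertex independently choose one outgoing edge, with the slopes as probabilities. The chosen edges contain vertex-disjoint cycles. Multilinearity in the columns and Jensen's inequality give

$$
\det(I-W)=E\prod_{\text{cycles }\mathcal O}\big(1-(1-\delta)^{|\mathcal O|}\big)\ge\delta^{\,E\#\text{cycles}} .
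$$

The same holds for $W_0$, counting only the cycles that avoid $\mathcal B$. There are three kinds of cycles.

- Cycles of length at most $L$ or greater than $P^{\epsilon_0/2}$ number $O(P^{1-\epsilon_0/2})$.
- Cycles with at least $L/4$ vertices in $\mathcal B$ number at most $4|\mathcal B|/L$.
- On any other cycle, the last $L$ steps have weight at most $\beta^{L/2}$, by (G4). These steps are determined by their endpoints. Summing over the starting vertex, the length and the earlier steps bounds the expected number by $CP^{1-\epsilon_0/2}$.

Therefore

$$
\log\det(I-W)\ge-6\ell|\mathcal B|-o(d^2),\qquad \log\det(I-W_0)\ge-CMP^{1-\epsilon_0/2}.
$$

The trace expansion of the logarithm gives $\log\det(I-W_0^L)\ge L\log\det(I-W_0)$. Since $\det\Gamma=\det(I-W_0^L)/\det(I-W_0)$, we get $\log\det\Gamma\ge-o(d^2)$. Altogether,

$$
\log\Delta\le26\ell|\mathcal B|+o(d^2)\le d^2/10. \qquad ∎
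$$

## Appendix D: The self-consistent equations

Put $D(\zeta)=\zeta-E(|h|-\zeta)_+$. Gaussian integration by parts and differentiation give

$$
\alpha_0-p=\zeta D,\qquad D'=2-p,\qquad \alpha_0'=2\zeta(2-p). \tag{16}
$$

Thus $\zeta_c$ is the unique zero of $D$, and $\kappa<1$ exactly when $\zeta>\zeta_c$.

Write $y=1-w$, $\bar w=Ew$ and $b=E[wy]$. On $\Sigma$ we have $b=(1-\kappa)\bar w$ and

$$
\alpha=\alpha_0(\zeta)\big(1+\operatorname{Var}w/\bar w^2\big). \tag{17}
$$

### Proof of Lemma 5

Since $w<1$, we have $\zeta>\zeta_c$, and so $c^2<c(\zeta_c)^2<8$. Equation (17) bounds $\zeta$ from above. Also $\chi\ge\bar w\ge\alpha_c/\alpha$.

Suppose that $\chi\to\infty$ along $\Sigma$. By (3), $w\to1$ in probability. Then $\zeta\to\zeta_c$ and $\alpha=\alpha_c$, a contradiction. So $\Sigma$ is compact.

The stability inequality is immediate if $c^2\le9/4$. Assume $c^2>9/4$. Since $Q(1.4)=0.3754\ldots<5/13$, we have $\zeta<1.4$.

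**First, $c^2\le8\kappa$.** Let $\lambda=\sqrt3/4$ and $\Psi=\zeta p-\lambda\alpha_0$. Then

$$
\Psi'''=2\varphi(\zeta)\,(\zeta^3-2\lambda\zeta^2-4\zeta+4\lambda).
$$

The cubic has negative derivative on $[0,1.4]$. So $\Psi$ has at most four zeros there, counted with multiplicity. It has a double zero at $0$, and $\Psi''(0)<0$. It is positive at $\zeta_c$, because $\zeta_c>\lambda$. It is positive at $1.4$, where $p=0.8384\ldots$

A third zero therefore lies in $(0,\zeta_c)$, and none can lie in $[\zeta_c,1.4]$. Thus $\kappa\zeta\ge\lambda$. Since $\varphi$ decreases on $[0,\zeta]$, we also have $1-Q\ge2p/3$. Hence

$$
\frac{c(\zeta)^2}{\kappa}=\frac{p}{(1-Q)(\kappa\zeta)^2}\le8 .
$$

**Second, $\operatorname{Var}x\le\kappa\chi$.** Since $2\le c^2\le8\kappa$,

$$
x\,E_z(2\Phi(cyz)-1)^2=\frac{2x}\pi\arctan\frac{c^2y^2}{\sqrt{1+2c^2y^2}}\le\frac{16\kappa}{\pi}\,\frac{y(1-y)}{\sqrt{1+4y^2}}\le\kappa .
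$$

The last step uses $\sqrt{1+4y^2}\ge2(1+y)/\sqrt5$ and $y(1-y)/(1+y)\le3-2\sqrt2$. Now apply (3).

**Third, $E[wy^3]\le9b/(32\kappa)$.** Let $\varrho=(1-\bar w)/\bar w$. If $\varrho\le(1-\kappa^2)/\kappa$, then

$$
E[wy^3]\le\tfrac14Ey^2=\tfrac14(\varrho\bar w-b)\le b/(4\kappa).
$$

Suppose instead that $\varrho>(1-\kappa^2)/\kappa$. By Cauchy–Schwarz,

$$
\chi^2\le\bar w\,E[x(1+x)]\le\bar w\chi(1+\chi+\kappa),
$$

so $\chi/\bar w\le(1+\kappa)(1+1/\varrho)$. Let $E'$ be the expectation weighted by $w^2$. Then

$$
E'[1/y]=\frac{\chi-\bar w}{\kappa\bar w}\le\frac{2-\kappa}{1-\kappa}.
$$

By Jensen's inequality,

$$
E[wy^3]=b-\kappa\bar w\,E'[y(1+y)]\le b\,\frac{(1-\kappa)(4-3\kappa)}{(2-\kappa)^2}\le\frac{9b}{32\kappa}.
$$

The last step uses $\kappa(1-\kappa)\le1/4$ and $9(2-\kappa)^2-8(4-3\kappa)=(2-3\kappa)^2$.

The first and third bounds give $\frac{c^2}3E[wy^3]\le\frac34b$. ∎

### Proof of the corollary

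Assertion 2 follows from (3), since $c>0$.

For assertion 1, define $\zeta_0$ by $\alpha_0(\zeta_0)=\alpha$. By (17), $\zeta<\zeta_0$, so $\phi>\phi_0$ and $Q(\zeta)>Q(\zeta_0)$. Cauchy–Schwarz gives $\bar w^2\le\chi b$. Hence

$$
2H\le(1+Q)(1-\kappa)^2=D^2/\alpha_0,
$$

with equality for random histories. By (16), the logarithmic derivative of $D^2/\alpha_0$ is $2(2-p)(1/D-\zeta/\alpha_0)$. It is positive because $0<D<\zeta$. So $H<H_0$ and $\sigma^2<\sigma_0^2$.

For assertion 3, note that $E\tau^2\le C$ by (4). Hence $\chi/(1+C\chi)\le\bar w\le\chi$. As $\alpha\to\infty$, Eqs. (9) give successively $\chi\to0$, $\kappa\to0$, $\zeta\to\infty$, $c\to1$ and $\chi\sim1/\alpha$.

By Lemma 1, $\tau$ converges in $L^2$ to the mean-one solution of $\tau\overset d=U_1\tau_1+U_2\tau_2$, with $U_j$ uniform on $[0,1]$. A uniform variable times an independent Gamma variable of shape 2 is exponential. This identifies the limit and gives $E\tau^2\to3/2$. Expanding (10) gives $1-\sigma^2\sim\chi E\tau^2$. The same expansion with $\tau=1$ treats random histories.

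For assertion 4, we have $\zeta\to\zeta_c$ and $\bar w\to1$, so $\chi\to\infty$. By (3),

$$
\operatorname{Var}x\to2c(\zeta_c)^2/\pi,\qquad \operatorname{Var}w=O(\chi^{-2}),\qquad 1-\kappa\sim1-\bar w\sim1/\chi.
$$

By (16), $1-\kappa\sim(\alpha_0(\zeta)-\alpha_c)/(2\alpha_c)$. With (17), this gives $\chi\sim2\alpha_c/(\alpha-\alpha_c)$, and the assertion follows. ∎

## Appendix E: Proof of Proposition 7

We begin with a bound on Gaussian determinants. It uses a Grassmann duality of the kind familiar for moments of characteristic polynomials (compare [16]).

**Lemma 8.** *Let $J$ be a real $P\times P$ matrix, and put $\mathcal J=\operatorname{diag}(J^T,J,J^T,J)$. Let $g_i$ be independent standard Gaussian vectors in $\mathbb R^P$. Let $I_1,I_2$ be index sets of size $n+j$ with $n$ common elements. Assume $j\le6$, $n\le4P$ and $P^{-2}\le\chi\le P$. Then, with $U$ as in (6),*

$$
E\det(g_i^TJg_{i'})_{i\in I_1,\,i'\in I_2}^2\le P^C\,n!^2\chi^{-2n}\max_U|\det(I+\chi(U\otimes I)\mathcal J)|^{1/2}.
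$$

*Proof.* Take four Grassmann vectors $\psi^1,\dots,\psi^4$. Let $\langle\cdot\rangle$ be the Wick functional with

$$
\langle\psi^1_\mu\psi^2_\nu\rangle=\langle\psi^3_\mu\psi^4_\nu\rangle=J_{\mu\nu},
$$

and with all unrelated pairings zero. Its covariance is $(\mathsf E\otimes I)\mathcal J$, where $\mathsf E$ is the direct sum of two copies of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

Put $\mathsf M_{ab}=\psi^a\cdot\psi^b$. For an antisymmetric $4\times4$ matrix $Z$, put $Z\cdot\mathsf M=\sum_{a<b}Z_{ab}\mathsf M_{ab}$. The Gaussian Grassmann integral gives

$$
\langle e^{Z\cdot\mathsf M}\rangle^2=\det\big(I-(Z\mathsf E\otimes I)\mathcal J\big). \tag{18}
$$

Write each of the two determinants by Wick's rule, and average over the $g_i$. The left side of the lemma becomes

$$
\pm\big\langle(\operatorname{Pf}\mathsf M)^n\,\mathsf M_{13}^j\mathsf M_{24}^j\big\rangle,\qquad \operatorname{Pf}\mathsf M=\mathsf M_{12}\mathsf M_{34}-\mathsf M_{13}\mathsf M_{24}+\mathsf M_{14}\mathsf M_{23}.
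$$

For $\xi\in\mathbb C^3$, define $Z(\xi)$ by

$$
(Z_{12},Z_{34},Z_{13},Z_{24},Z_{14},Z_{23})=(\xi_1,\bar\xi_1,\xi_2,-\bar\xi_2,\xi_3,\bar\xi_3).
$$

It is unitary when $|\xi|=1$. For a standard complex Gaussian $\xi$, we have $Ee^{Z(\xi)\cdot\mathsf M}=e^{\operatorname{Pf}\mathsf M}$ and $E|\xi|^{2n}=(n+2)!/2$. Hence

$$
(\operatorname{Pf}\mathsf M)^n=\frac{n!\,(n+2)!}{2}\;E_{|\xi|=1}\frac{(Z(\xi)\cdot\mathsf M)^{2n}}{(2n)!}.
$$

It remains to bound the coefficient of $s^{2n}s_1^js_2^j$ in $\langle\exp(sZ(\xi)\cdot\mathsf M+s_1\mathsf M_{13}+s_2\mathsf M_{24})\rangle$. Use (18) and Cauchy's estimate on the circles $|s|=\chi$ and $|s_1|=|s_2|=\chi P^{-3}$. ∎

**The Kac–Rice formula.** We use Theorem 2.2 of [17]. Let $\mathcal X$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^{k'}$ to $\mathbb R^{k}$, with $k'\ge k$ and with nondegenerate covariance at every point. Then the expected $(k'-k)$-dimensional measure of its zeros in a Borel set is the integral, over that set, of

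$$
p_{\mathcal X}(0)\;E\big[\det(\mathcal X'\mathcal X'^T)^{1/2}\,\big|\,\mathcal X=0\big].
$$

Partition the configurations according to the set $S=\{i:|m_i|<1\}$ and the signs of the other $m_i$. Put $n=|S|$. On each part, use the coordinates $(t,A,m_S,Y_{S^c})$, omitting $t$ for $\mathcal E_0$. Apply the formula to

$$
\mathcal X=(A-\Omega-Gm,\ G^TF+Y).
$$

By Lemma 6, this field is smooth near $\mathcal E$. On $\mathcal E_0$ we simply have $F=A$.

On both sets, $r$, $v$ and $\zeta$ are bounded above and below, and $P^{-2}\le\chi\le C$. The vectors $A$ and $Y$, and all first derivatives of $F$, have norm at most $P^C$.

**The density.** The vector $\Omega+Gm$ has covariance $qI$. Given that it equals $A$, the vector $G^TF$ has mean $am/q$ and covariance

$$
v\Big(I-\frac{mm^T}{Nq}\Big)=v\Big(I+\frac{mm^T}{N}\Big)^{-1}.
$$

Put $b=Y\cdot m/N$. Completing squares with (11) gives

$$
p_{\mathcal X}(0)=\frac{\sqrt q}{(2\pi q)^{P/2}(2\pi v)^{N/2}}\exp\Big(-\frac{|z|^2+|h|^2}2+\tilde n-\frac{N(a+b-r)^2}{2v}\Big). \tag{19}
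$$

We drop the last term, which is nonpositive.

Next, round $(\chi,r,v)$ to a grid of mesh $P^{-5}$, and redefine $z$ and $h$ with the rounded values. There are at most $P^C$ grid points. Rounding changes the bound from (19) by a bounded factor, and moves $(z,h)$ by $o(1)$.

Fix a grid point. For fixed $(t,m)$, the map $A\mapsto z$ has the inverse $A=\sqrt q\,z/(1+x(z))$. With $J=\partial F/\partial A$, it follows that

$$
I-K=(I+\chi J)^{-1},\qquad dz=q^{-P/2}|\det(I+\chi J)|\,dA. \tag{20}
$$

The map $(m,Y)\mapsto h$ is injective on the union of all the parts, and

$$
dh=v^{-N/2}r^n\,dm_S\,dY_{S^c}. \tag{21}
$$

**The Jacobian.** Eliminate $A$ and $Y_{S^c}$ from $\mathcal X'$ by row and column operations of determinant one. There is at most one more column than there are rows. So the Jacobian changes by at most the norm of the column operations or their inverses. What remains is $G_S^TJG_S$, a rank-one term coming from $Q_m$, and the column for $t$.

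By Gaussian regression, conditioning on $\mathcal X=0$ changes $G$ by a matrix of rank at most two. The reduced matrix therefore differs by rank at most six from $\tilde G_S^TJ\tilde G_S$, where $\tilde G$ is an unconditioned copy of $G$. Every fixed moment of the norms involved is bounded by $P^C$.

By interlacing of singular values, the Jacobian is at most a fixed power of these norms times the product of the $n-6$ largest singular values of $\tilde G_S^TJ\tilde G_S$. That product is at most the $\ell^2$ norm of the minors of order $n-6$, which number at most $P^C$. Lemma 8, Cauchy–Schwarz and (20) now give

$$
E\big[\det(\mathcal X'\mathcal X'^T)^{1/2}\,\big|\,\mathcal X=0\big]\le P^C\,\frac{n!}{(N\chi)^n}\,|\det(I+\chi J)|\,\Delta^{1/4}. \tag{22}
$$

The case $n\le12$ occurs only on $\mathcal E_0$, where $J=I$, and (22) is then immediate.

On $\mathcal E$, Lemma 6 and Proposition 4 give $\Delta^{1/4}\le e^{d^2/40}$. On $\mathcal E_0$ we have $K=wI$ with $0<w<1$, so $\Delta\le C$.

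**Integration.** Combine (19)–(22). In the variables $(z,h)$, the integrand is at most the standard Gaussian density multiplied by

$$
P^Ce^{d^2/40}\;e^{\tilde n}\,n!\,\tilde n^{-n}.
$$

Let $k$ be the number of agents with $1-P^{-10}<|m_i|<1$. Then $n-k+1\le\tilde n\le n+1$. Stirling's formula, applied separately for $k\le n/2$ and $k>n/2$, gives

$$
e^{\tilde n}\,n!\,\tilde n^{-n}\le N^{2k+2}.
$$

Under the Gaussian law of $h$, we have $EN^{4k}\le(1+CN^4P^{-10})^N\le2$.

The domain of integration lies at distance at least $d/2$ from $\mathcal G$. By the Gaussian isoperimetric inequality, its measure is at most $e^{-d^2/8}$. Cauchy–Schwarz therefore bounds both expectations in Proposition 7 by

$$
P^Ce^{d^2/40-d^2/16}\le e^{-d^2/50}. \qquad ∎
$$
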